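# WEAK CONJUGATE DUALITY WITHOUT STABILITY IN NONCONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Küçük, Atasever Güvenç and Küçük used a vectorial norm to construct a dual of a nonconvex vector optimization problem, and proved that stable problems have no duality gap. We replace stability by necessary and sufficient conditions. These apply to every vectorial norm and every problem with finite value, provided that the perturbation space carries the topology induced by the vectorial norm, as it always does in finite dimensions. The general conditions involve multipliers. For a polyhedral ordering cone and a vectorial norm satisfying a pairwise definiteness condition, we eliminate the multipliers: the dual value is the lower semicontinuous relaxation of the primal value, truncated by an explicit convex set. This covers all problems with two objectives, and for the componentwise order the truncating set is a box. For every other vectorial norm with values in a polyhedral cone, convex truncation fails for some problem.

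**Key words:** weak biconjugate map, vectorial norm, zero duality gap, normal problem, nonconvex vector optimization

**Mathematics Subject Classification:** 90C46, 90C29, 90C26, 49N15

## 1 Introduction

Convex duality theory distinguishes two properties of the value function at the origin. Normality, which is lower semicontinuity, governs equality of the optimal values. Stability, which is subdifferentiability, also gives a dual solution [3].

For nonconvex scalar problems, Azimov and Gasimov [1] developed weak conjugacy, in which a multiple of the norm is added to the linear multiplier. Rubinov, Huang and Yang [13] related zero duality gaps of nonlinear Lagrangians to lower semicontinuity of the value function. More recently, García-Castaño and Melguizo-Padial [5, Remark 3 and Corollary 9] showed that a proper function with a minorant $r-\alpha\|\cdot\|$ equals its weak biconjugate exactly when it is lower semicontinuous.

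In vector optimization, conjugate duality goes back to Tanino and Sawaragi [15]. Tanino [14] based it on the supremal sets of Nieuwenhuis [12]; see also [7, 11]. Nonconvex vector problems were treated by augmented Lagrangians in [2, 8] and by abstract convexity in [16]. The work closest to ours is that of Küçük, Atasever Güvenç and Küçük [10]. Using a vectorial norm $N$, they attached a weak conjugate dual $(D^w)$ to a problem $(VOP)$. Their main theorem [10, Theorem 5.7] states that stability implies
$$\operatorname{Inf}(VOP)=\operatorname{Sup}(D^w).\tag{1.1}$$

Here we determine when (1.1) holds. The scalar answer does not carry over, because $N$ may take nonzero values on the boundary of the ordering cone. The dual of a normal problem can then recover one part of the Pareto set and miss the rest. Assume that the primal value is finite and that the perturbation space has the topology induced by $N$. We prove the following.

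1. For every $N$, (1.1) holds if and only if the problem is normal and $\operatorname{Inf}(VOP)\subset\operatorname{cl}(\mathcal D-K_N)$. Here $\mathcal D$ is the set of finite dual objective values, and $K_N$ is an explicit cone which cannot be enlarged. Stability is the stronger requirement $\operatorname{Inf}(VOP)\subset\mathcal D$.
2. If the perturbed objective has a lower bound of linear growth in the perturbation, normality alone is equivalent to (1.1). Without such a bound, normality and finiteness of the dual value suffice for all problems exactly when $N$ takes its values uniformly inside the ordering cone.
3. If the cone is polyhedral and $N$ is pairwise definite, the dual value of a normal problem is the primal value truncated by a convex set, which we describe without multipliers. Pairwise definiteness is automatic for two objectives. It is also necessary for convex truncation to hold for all problems.

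Our tools are the scalarization of Gerth and Weidner [6], the usual penalty argument that treats small and large perturbations separately, and a consistency argument for linear inequalities of the type given by Fan [4]. The result for norms with uniformly interior values is a vector counterpart of [1, 5, 13] and is close in spirit to [2, 8]. To our knowledge, the criterion for arbitrary $N$, the truncation formula and the sharpness statements are new.

Section 2 collects preliminaries. Section 3 studies the weak biconjugate for an arbitrary vectorial norm, and Section 4 treats polyhedral cones. The duality theorems are proved in Section 5 and applied to the weak Fenchel dual in Section 6.

## 2 Mathematical Preliminaries

We first recall infimal and supremal sets and encode them by scalar functions. We then express the weak biconjugate in these terms.

Let $Y\ne\{0\}$ be a real normed space, ordered by a closed, convex, pointed cone $C$ with nonempty interior. Write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$. Put $\overline Y=Y\cup\{\pm\infty\}$, with $-\infty<y<+\infty$ for $y\in Y$. In the extended reals, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

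**Definition 2.1** ([14]). For $S\subset\overline Y$, let $A(S)$ be the set of $y\in\overline Y$ with $y>s$ for some $s\in S$, and let $B(S)=-A(-S)$. Then
$$\operatorname{Inf}S=\{y\in\overline Y: y\notin A(S),\ A(\{y\})\subset A(S)\},\qquad \operatorname{Sup}S=-\operatorname{Inf}(-S).$$

Fix $e\in\operatorname{int}C$ and put
$$\sigma(y)=\inf\{t\in\mathbb R:y\le te\},\qquad \Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$
The function $\sigma$ is finite, continuous, sublinear and increasing. It satisfies $\sigma(y+te)=\sigma(y)+t$, $\{\sigma\le0\}=-C$ and $\{\sigma<0\}=-\operatorname{int}C$; see [6]. By the Hahn–Banach theorem, $\sigma(y)=\max_{\lambda\in\Lambda}\lambda(y)$.

**Definition 2.2.** A *level function* is a function $g:Y\to[-\infty,+\infty]$ that is nonincreasing for $\le$ and satisfies $g(y+te)=g(y)-t$ for all $y\in Y$ and $t\in\mathbb R$.

Suprema and infima of level functions are level functions. Since $y'\le y+\sigma(y'-y)e$, every level function satisfies
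$$g(y)\le g(y')+\sigma(y'-y).\tag{2.1}$$
Thus $g$ is either finite and continuous, or identically $+\infty$, or identically $-\infty$. Its *frontier* $\operatorname{fr}g$ is $\{g=0\}$, $\{+\infty\}$ or $\{-\infty\}$, respectively. The frontier determines $g$, since in the finite case $g(y)$ is the unique $t$ with $y+te\in\operatorname{fr}g$. Translation along $e$ also shows that, for level functions $g$ and $g'$,
$$g\le g'\iff \{g>0\}\subset\{g'\ge0\}.\tag{2.2}$$

**Lemma 2.3.** *Let $g$ and $g_\alpha$ be level functions. For $S\subset Y$ put $\pi_S(y)=\inf_{s\in S}\sigma(s-y)$. Then:*

i) $B(\operatorname{fr}g)\cap Y=\{g>0\}$;

ii) $\operatorname{Sup}\bigcup_\alpha\operatorname{fr}g_\alpha=\operatorname{fr}(\sup_\alpha g_\alpha)$;

iii) $\operatorname{Inf}S=\operatorname{fr}\pi_S$;

iv) *if $\{g<0\}\subset S\subset\{g\le0\}$, then $\pi_S=g$.*

*Proof.* i) The infinite cases are immediate. Let $g$ be finite. If $y<y'$, then $g(y)>g(y')$ by (2.1). If $g(y)>0$, then $y<y+g(y)e\in\operatorname{fr}g$.

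ii) Let $T$ be the union and let $g=\sup_\alpha g_\alpha$. By i), $B(T)\cap Y=\{g>0\}$. Also, $-\infty\in B(T)$ exactly when $g\not\equiv-\infty$. Hence $y\in Y$ is supremal exactly when $g(y)\le0$ and $g(y')>0$ for all $y'\in Y$ with $y'<y$. This means $g(y)=0$. Likewise, $\pm\infty$ is supremal exactly when $g\equiv\pm\infty$.

iii) The symmetric argument applies, since $A(S)\cap Y=\{\pi_S<0\}$.

iv) Inequality (2.1) gives $g\le\pi_S$. If $g(y)<t$, then $y+te\in S$, so $\pi_S(y)\le t$. $\square$

Let $Z\ne\{0\}$ be a real vector space. A *vectorial norm* [9] is a map $N:Z\to C$ that vanishes only at $0$ and satisfies $N(tz)=|t|N(z)$ and $N(z+z')\le N(z)+N(z')$. Since $C$ is pointed,
$$\|z\|:=\sigma(N(z))$$
is a norm, and $0\le N(z)\le\|z\|e$.

**Standing assumption.** The space $Z$ carries the topology of this norm, and $L(Z,Y)$ denotes the continuous linear operators. This is no restriction when $\dim Z<\infty$. Other topologies are discussed in Remark 5.5.

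For $V\in L(Z,Y)$, the number $|V|=\sup_{\|z\|\le1}\sigma(Vz)$ is finite, and $\pm Vz\le|V|\,\|z\|e$.

**Definition 2.4** ([10]). The *weak conjugate* and *weak biconjugate* of $F:Z\rightrightarrows Y$ are
$$F^w(z_0,V,d)=\operatorname{Sup}\bigcup_{z\in Z}[-dN(z-z_0)+dN(z_0)+Vz-F(z)],$$
$$F^{ww}(z)=\operatorname{Sup}\bigcup_{(z_0,V,d)}[-dN(z-z_0)+dN(z_0)+Vz-F^w(z_0,V,d)],$$
where $(z_0,V,d)\in Z\times L(Z,Y)\times\mathbb R_+$.

Empty values of $F$ are allowed. Since $F^{ww}(\bar z)$ is the weak biconjugate of $F(\bar z+\cdot)$ at $0$, it suffices to work at the origin. Write
$$P_{V,d}(z,w)=w+dN(z)-Vz,$$
and define the level functions
$$\pi=\pi_{F(0)},\qquad \ell(y)=\sup_{\delta>0}\ \inf\{\sigma(w-y):w\in F(z),\ \|z\|\le\delta\},$$
$$q_{V,d}(y)=\inf_{(z,w)\in\operatorname{gph}F}\sigma(P_{V,d}(z,w)-y),\qquad q=\sup_{V,d}q_{V,d}.$$

**Definition 2.5.** Let $\overline F(0)$ be the set of $y\in Y$ for which there are $(z_k,w_k)\in\operatorname{gph}F$ with $z_k\to0$ and $w_k\le y$. The map $F$ is *normal* if $\overline F(0)\subset\operatorname{cl}(F(0)+C)$.

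**Lemma 2.6.** i) $\operatorname{Inf}F(0)=\operatorname{fr}\pi$, $\operatorname{Inf}\overline F(0)=\operatorname{fr}\ell$ *and* $F^{ww}(0)=\operatorname{fr}q$.

ii) *We have $q\le\ell\le\pi$, and $F$ is normal if and only if $\ell=\pi$.*

iii) *If $r<\ell(y)$ is real and $V\in L(Z,Y)$, there is $\delta>0$ such that $\sigma(P_{V,d}(z,w)-y)\ge r$ whenever $d\ge0$, $w\in F(z)$ and $\|z\|\le\delta$.*

*Proof.* i) We have $\{\ell<0\}\subset\overline F(0)\subset\{\ell\le0\}$. Lemma 2.3 therefore gives $\ell=\pi_{\overline F(0)}$ and the first two equalities. It also shows that $-F^w(z_0,V,d)$ is the frontier of
$$y\mapsto\inf_{\operatorname{gph}F}\sigma\big(w-y+dN(z-z_0)-dN(z_0)-Vz\big).$$
By the triangle inequality this function is at most $q_{V,d}$, with equality for $z_0=0$. Now apply Lemma 2.3 ii).

ii) For $\|z\|\le\delta$,
$$\sigma(w-y)-|V|\delta\le\sigma(P_{V,d}(z,w)-y)\le\sigma(w-y)+(d+|V|)\delta.\tag{2.3}$$
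The second inequality gives $q_{V,d}\le\ell$ as $\delta\to0$. Clearly $\ell\le\pi$. Since $\operatorname{cl}(F(0)+C)=\{\pi\le0\}$, normality means that $\pi\le0$ on $\overline F(0)$. By (2.1), this is equivalent to $\pi\le\pi_{\overline F(0)}=\ell$.

iii) This follows from the first inequality in (2.3). $\square$

## 3 Weak Biconjugate Maps

This section locates the part of the graph of $F$ that can make $q$ smaller than $\ell$. It then identifies the directions in which lower bounds for $q$ propagate.

**Definition 3.1.** Let $M\ge1$. A point $(z,w)$ is *$M$-controlled* if some $\lambda\in\Lambda$ satisfies
$$\lambda(w)\ge-M(1+\|z\|)\quad\text{and}\quad M\lambda(N(z))\ge\|z\|.$$
The *residual set* $R_M$ consists of the points of $\operatorname{gph}F$ that are not $M$-controlled. The map $F$ is *controlled* if $R_M=\emptyset$ for some $M$. Put
$$\rho_V(y)=\sup_{M\ge1,\ d\ge0}\ \inf_{(z,w)\in R_M}\sigma(P_{V,d}(z,w)-y),\qquad \rho=\sup_V\rho_V.$$

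**Theorem 3.2.** *For every $V\in L(Z,Y)$ we have $\sup_{d\ge0}q_{V,d}=\min\{\ell,\rho_V\}$. Consequently,*
$$F^{ww}(0)=\operatorname{fr}\min\{\ell,\rho\}.$$

*Proof.* We have $q_{V,d}\le\ell$ by Lemma 2.6, and $q_{V,d}\le\rho_V$ because $R_M\subset\operatorname{gph}F$.

Conversely, let $r<\min\{\ell(y),\rho_V(y)\}$ be real. Choose $M$ and $d_0$ such that
$$\sigma(P_{V,d}(z,w)-y)\ge r\tag{3.1}$$
holds on $R_M$ for $d=d_0$, and hence for all $d\ge d_0$. By Lemma 2.6 iii), there is $\delta>0$ such that (3.1) holds at all graph points with $\|z\|\le\delta$, for every $d$.

Each remaining graph point is $M$-controlled and has $\|z\|>\delta$. With $\lambda$ as in Definition 3.1,
$$\sigma(P_{V,d}(z,w)-y)\ge\lambda(P_{V,d}(z,w)-y)\ge-M-\sigma(y)+\Big(\frac dM-M-|V|\Big)\|z\|.$$
For large $d$, the right side is at least $r$ for all $\|z\|>\delta$. Thus $q_{V,d}(y)\ge r$ for such $d$. Taking the supremum over $V$ gives the last assertion. $\square$

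Call $N$ *solid* if there is $c>0$ with $N(z)\ge c\|z\|e$ for all $z$. The next corollary describes cases in which the residual term disappears.

**Corollary 3.3.** i) *If $F$ is controlled, then $q=\sup_dq_{0,d}=\ell$.*

ii) *If $w\ge-M(1+\|z\|)e$ on $\operatorname{gph}F$ for some $M\ge1$, then $F$ is controlled.*

iii) *If $N$ is solid, the following are equivalent: $F$ is controlled; $q\not\equiv-\infty$; there is $M\ge1$ with $\sigma(w)\ge-M(1+\|z\|)$ on $\operatorname{gph}F$.*

*Proof.* In i), $\rho_0\equiv+\infty$. For ii), choose $\lambda\in\Lambda$ with $\lambda(N(z))=\|z\|$.

For iii), $R_M=\emptyset$ implies $q_{0,M^2}(0)\ge-M$. If $q_{V,d}(0)\ge-a$ for a real $a$, then $\sigma(w)\ge-a-(d+|V|)\|z\|$ on the graph. Finally, suppose that $\sigma(w)\ge-M(1+\|z\|)$. Any $\lambda\in\Lambda$ with $\lambda(w)=\sigma(w)$ shows that $(z,w)$ is $\max\{M,1/c\}$-controlled. $\square$

The following cone measures how far $N$ is from being solid.

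**Definition 3.4.** Let $K_N$ be the set of $u\in Y$ such that, for each $\varepsilon>0$, there is $t\ge0$ with
$$u+\varepsilon e+tN(z)\in C\quad\text{whenever }\|z\|=1.$$

**Proposition 3.5.** *The set $K_N$ is a convex cone containing $C$, and $K_N=Y$ if and only if $N$ is solid. If $\dim Z<\infty$, then $K_N$ is the intersection of the tangent cones of $C$ at the nonzero values of $N$:*
$$K_N=\bigcap_{z\ne0}\operatorname{cl}\big(C-\mathbb R_+N(z)\big).$$

*Proof.* The definition shows that $K_N$ is a convex cone containing $C$, and that solidity gives $K_N=Y$. Conversely, taking $u=-e$ and $\varepsilon=1/2$ gives solidity.

In the formula, the inclusion $\subset$ follows by letting $\varepsilon\to0$. Let $u$ belong to the intersection, and fix $\varepsilon>0$. For each unit vector $z$, the neighborhood $u+\frac\varepsilon2e-\operatorname{int}C$ of $u$ meets $C-\mathbb R_+N(z)$. Hence $u+\frac\varepsilon2e+t_zN(z)\in C$ for some $t_z\ge0$. Since $N(z')\ge N(z)-\|z-z'\|e$, we get $u+\varepsilon e+t_zN(z')\in C$ for $z'$ near $z$. Cover the unit sphere by finitely many such neighborhoods and take the largest $t_z$. $\square$

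**Theorem 3.6.** *For all $y\in Y$ and $u\in K_N$,*
$$q(y-u)\ge\min\{\ell(y-u),\,q(y)\}.$$

*Proof.* Let $r$ be a real number below the minimum. Choose $V$, $d$ and $\varepsilon>0$ with $q_{V,d}(y)\ge r+\varepsilon$. Take $t$ from Definition 3.4, and take $\delta$ from Lemma 2.6 iii) at the point $y-u$. Put $d'=d+t/\delta$.

If $\|z\|>\delta$, then $(t/\delta)N(z)\ge tN(z/\|z\|)\ge-u-\varepsilon e$. Therefore
$$P_{V,d'}(z,w)-(y-u)\ge P_{V,d}(z,w)-y-\varepsilon e.$$
At graph points, the value of $\sigma$ on the left side is thus at least $r$. The same bound holds for $\|z\|\le\delta$ by the choice of $\delta$. Hence $q_{V,d'}(y-u)\ge r$. $\square$

No vector outside $K_N$ has this property, even for maps that only just fail to have a linear lower bound.

**Proposition 3.7.** *Let $u\notin K_N$, and let $\omega:\mathbb R_+\to\mathbb R_+$ satisfy $\omega(t)/t\to\infty$ as $t\to\infty$. There is a map $F$ such that $F(z)=\emptyset$ for $\|z\|<1$, $w\ge-\omega(\|z\|)e$ on $\operatorname{gph}F$, and*
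$$q(-u)<0\le q(0).$$

*Proof.* There are $\varepsilon>0$, unit vectors $z_k$ and functionals $\lambda_k\in\Lambda$ such that
$$\lambda_k(u)+\varepsilon+k^2\lambda_k(N(z_k))<0\qquad(k\ge1).$$
In particular, $\lambda_k(u)<-\varepsilon$ and $k^2\lambda_k(N(z_k))\le\sigma(-u)$. Define
$$F(\pm kz_k)=\{w:\lambda_k(w)\ge0,\ w\ge-\omega(k)e\},$$
and let $F$ be empty elsewhere. Then $q(0)\ge q_{0,0}(0)\ge0$.

Fix $(V,d)$. Choose $z=\pm kz_k$ with $\lambda_k(Vz)\ge0$, and put
$$b=u+dN(z)-Vz,\qquad w=\lambda_k(b)e-b.$$
There is $\beta$, independent of $k$, with $\pm b\le\beta ke$. Thus $w\ge-2\beta ke$. As $\lambda_k(w)=0$, we have $w\in F(z)$ for large $k$. For such $k$,
$$q_{V,d}(-u)\le\sigma(w+b)=\lambda_k(b)\le-\varepsilon+\frac{d\,\sigma(-u)}k.$$
Letting $k\to\infty$ and then taking the supremum over $(V,d)$ gives $q(-u)\le-\varepsilon$. $\square$

## 4 Weak Biconjugate Maps for Polyhedral Cones

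The function $\rho$ still involves the multipliers $V$. We now remove them under a condition on $N$, with no assumption on $F$.

Throughout this section, $Y=\mathbb R^p$ with $p\ge2$, and $C$ is polyhedral. Then $\Lambda$ is a polytope with vertices $\lambda_1,\dots,\lambda_m$, where $m\ge2$, and $\sigma=\max_i\lambda_i$. The functions $n_i=\lambda_i\circ N$ are seminorms, and $\|z\|=\max_in_i(z)$.

**Definition 4.1.** The vectorial norm $N$ is *pairwise definite* if there is $c>0$ such that
$$\max\{n_i(z),n_j(z)\}\ge c\|z\|\qquad(i\ne j,\ z\in Z).$$

For $\dim Z<\infty$, this says that no nonzero value of $N$ lies on two different facets of $C$. An example that is not solid is $N(z)=(|z_1|,|z_2|,|z_1+z_2|)\in\mathbb R^3_+$. In $\mathbb R^2$, every admissible cone is polyhedral with $m=2$, so *every vectorial norm with values in $\mathbb R^2$ is pairwise definite*.

For $M\ge1$ put
$$T_i^M=\{(z,w)\in\operatorname{gph}F:\lambda_j(w)<-M(1+\|z\|)\text{ for all }j\ne i\}.$$
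These sets decrease as $M$ grows. Give $Z^p$ the sum norm. For $\lambda=(\lambda^1,\dots,\lambda^p)$, write $\lambda\otimes z=(\lambda^1z,\dots,\lambda^pz)\in Z^p$.

An *$M$-family* is a finite, possibly empty, list of quadruples $(t_s,i_s,z_s,w_s)$ with $t_s\ge0$ and $(z_s,w_s)\in T^M_{i_s}$. Let $H$ be the set of $y\in Y$ for which there is $M\ge1$ such that every $M$-family satisfies
$$\sum_st_s\lambda_{i_s}(w_s-y)+M\Big(\Big\|\sum_st_s\,\lambda_{i_s}\otimes z_s\Big\|+\sum_st_sn_{i_s}(z_s)\Big)\ge0.\tag{4.1}$$

For fixed $M$ these inequalities define a convex set, and this set grows with $M$. Hence $H$ is convex, possibly empty. Also $H-C=H$. It follows that
$$\eta(y)=\sup\{t:y+te\in H\}$$
is a level function with $\{\eta>0\}=\operatorname{int}H$ and $\{\eta\ge0\}=\operatorname{cl}H$.

**Lemma 4.2.** *A point $y$ belongs to $H$ if and only if there are $M\ge1$, $V\in L(Z,Y)$ and $d\ge0$ such that*
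$$\lambda_i(P_{V,d}(z,w)-y)\ge0\quad\text{for all }i\text{ and all }(z,w)\in T_i^M.\tag{4.2}$$

*Proof.* Operators $V=(V_1,\dots,V_p)$ correspond bijectively to continuous linear functionals $v(\zeta)=\sum_jV_j\zeta_j$ on $Z^p$. Under this correspondence, $v(\lambda\otimes z)=\lambda(Vz)$.

If (4.2) holds, multiply its instances by $t_s$ and add. This gives (4.1) with $M$ replaced by $\max\{M,d,\|v\|\}$.

Conversely, assume (4.1). For $\zeta\in Z^p$ define
$$g(\zeta)=\inf\Big\{M\Big\|\zeta-\sum_st_s\lambda_{i_s}\otimes z_s\Big\|+\sum_st_s\big(\lambda_{i_s}(w_s-y)+Mn_{i_s}(z_s)\big)\Big\},$$
where the infimum is over all $M$-families. The empty family gives $g(\zeta)\le M\|\zeta\|$, and (4.1) gives $g(\zeta)\ge-M\|\zeta\|$. Families can be rescaled and concatenated, so $g$ is sublinear.

By the Hahn–Banach theorem there is a linear functional $v\le g$, and it is continuous. Let $V$ be the corresponding operator. For $(z,w)\in T_i^M$, the family with the single member $(1,i,z,w)$ gives
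$$\lambda_i(Vz)\le g(\lambda_i\otimes z)\le\lambda_i(w-y)+Mn_i(z).$$
This is (4.2) with $d=M$. $\square$

**Theorem 4.3.** *We always have $q\le\min\{\ell,\eta\}$. If $N$ is pairwise definite, then $q=\min\{\ell,\eta\}$, and hence*
$$B(F^{ww}(0))\cap Y=B(\operatorname{Inf}\overline F(0))\cap\operatorname{int}H.$$

*Proof.* Let $q(y)>0$, and choose $(V,d)$ with $q_{V,d}(y)\ge0$. Take $M\ge\max\{1,\sigma(-y),d+|V|\}$. For $(z,w)\in T_i^M$ and $j\ne i$,
$$\lambda_j(P_{V,d}(z,w)-y)<-M(1+\|z\|)+\sigma(-y)+(d+|V|)\|z\|\le0.$$
The maximum over all indices is nonnegative, so it is attained at $i$. Thus (4.2) holds and $y\in H$. By (2.2), $q\le\eta$. We already know that $q\le\ell$.

Now let $N$ be pairwise definite, and let $\eta(y)>0$. Then $y\in H$. Choose $M,V,d$ satisfying (4.2), and enlarge $M$ so that $M\ge1/c$.

Suppose that a graph point satisfies $\lambda_j(w)\ge-M(1+\|z\|)$ for two different indices. One of them also satisfies $Mn_j(z)\ge\|z\|$, so the point is $M$-controlled. Consequently,
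$$R_M\subset\bigcup_iT_i^M.$$
Now (4.2) gives $\rho(y)\ge0$. Hence $\eta\le\rho$ by (2.2), and Theorem 3.2 yields $q\ge\min\{\ell,\eta\}$. The set equality follows from Lemmas 2.3 i) and 2.6 i). $\square$

For the componentwise order, the truncation is described by $p$ numbers. Let $C=\mathbb R^p_+$ and $e=(1,\dots,1)$, so that the $\lambda_i$ are the coordinates. Define $h_i\in[-\infty,+\infty]$ as the supremum of the real numbers $r$ for which there is $M\ge1$ with
$$\sum_st_s(w_{s,i}-r)+M\Big(\Big\|\sum_st_sz_s\Big\|+\sum_st_sn_i(z_s)\Big)\ge0\tag{4.3}$$
for all finite choices of $t_s\ge0$ and $(z_s,w_s)\in T_i^M$.

**Corollary 4.4.** *If $C=\mathbb R^p_+$, $e=(1,\dots,1)$ and $N$ is pairwise definite, then*
$$q(y)=\min\{\ell(y),\,h_1-y_1,\dots,h_p-y_p\}.$$

*Proof.* Group the members of a family by their indices. The left side of (4.1) becomes the sum over $i$ of the left sides of (4.3), with $r=y_i$. The groups can be chosen independently and may be empty. Therefore $H$ is a product of downward closed subsets of $\mathbb R$ with suprema $h_i$, and $\eta(y)=\min_i(h_i-y_i)$. $\square$

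The next proposition shows that pairwise definiteness is the exact condition for convex truncation.

**Proposition 4.5.** *If $N$ is not pairwise definite, there is a normal map $F$ with $F(0)=\{0\}$ such that $\{q>0\}$ is not the intersection of $\{\ell>0\}$ with any convex set.*

*Proof.* After renumbering the vertices, there are unit vectors $z_k$, $k\ge2$, with $n_1(z_k),n_2(z_k)\le k^{-2}$. Put $F(0)=\{0\}$ and
$$F(z_k)=\{\lambda_1\ge-1\}\cap\{\lambda_2\ge-1\},\qquad F(\pm kz_k)=\{\lambda_1\ge0\}\cup\{\lambda_2\ge0\}.$$
Let $F$ be empty elsewhere. Then $\ell(y)=\pi(y)=\sigma(-y)$, and
$$q_{0,0}(y)\ge\min\big\{-\lambda_1(y),\ -\lambda_2(y),\ \max\{-\lambda_1(y),-\lambda_2(y)\}-1\big\}.$$

The functionals $\lambda_1$ and $\lambda_2$ are linearly independent. Choose $y'$ and $y''$ at which $(\lambda_1,\lambda_2)$ takes the values $(-\frac14,-\frac54)$ and $(-\frac54,-\frac14)$. Then $q(y')>0$ and $q(y'')>0$, while their midpoint $y$ has $\ell(y)\ge\frac34$. It suffices to prove that $q(y)\le0$.

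Suppose that $q_{V,d}(y)\ge0$, and write $b(z)=-y+dN(z)-Vz$. For $z=\pm kz_k$ and $i\in\{1,2\}$, the point $w=\lambda_i(b(z))e-b(z)$ belongs to $F(z)$. Hence
$$0\le\sigma(w+b(z))=\lambda_i(b(z))\le\tfrac34+\tfrac dk\mp k\lambda_i(Vz_k).$$
Thus $\lambda_i(Vz_k)\to0$, and so $\lambda_i(b(z_k))\to\frac34$. For large $k$, the point $w=-\frac18e-b(z_k)$ therefore belongs to $F(z_k)$. This gives $q_{V,d}(y)\le-\frac18$, a contradiction. $\square$

## 5 Weak Conjugate Duality in Vector Optimization

We now apply these results to the dual problem of [10]. The general duality theorem comes first, followed by the criteria without multipliers and by their sharpness.

Let $X$ be a real normed space. Let $\varphi:X\times Z\to Y\cup\{+\infty\}$ be a perturbation function for the problem $(VOP)$ of minimizing $f=\varphi(\cdot,0)$. The primal and dual values are
$$\operatorname{Inf}(VOP)=\operatorname{Inf}f(X),\qquad \operatorname{Sup}(D^w)=\operatorname{Sup}\bigcup_{(V,d)\in L(Z,Y)\times\mathbb R_+}[-\varphi^w(\mathbf 0,V,d)],$$
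where
$$-\varphi^w(\mathbf 0,V,d)=\operatorname{Inf}\{\varphi(x,z)+dN(z)-Vz:x\in X,\ z\in Z\}.$$

All previous notation now refers to the map
$$F(z)=\{\varphi(x,z):x\in X\}\cap Y.$$
We call the problem normal, or controlled, when $F$ is. Every map $F:Z\rightrightarrows Y$ arises in this way: take $X=Y$, and let $\varphi(x,z)=x$ for $x\in F(z)$ and $\varphi(x,z)=+\infty$ otherwise.

By Lemma 2.3, $-\varphi^w(\mathbf 0,V,d)=\operatorname{fr}q_{V,d}$. Together with Theorem 3.2, this gives, for every problem,
$$\operatorname{Inf}(VOP)=\operatorname{fr}\pi,\qquad \operatorname{Sup}(D^w)=\operatorname{fr}q=\operatorname{fr}\min\{\ell,\rho\}.\tag{5.1}$$
We call either value *finite* if it is contained in $Y$. Let
$$\mathcal D=Y\cap\bigcup_{V,d}[-\varphi^w(\mathbf 0,V,d)].$$

Let $y\in\operatorname{Inf}(VOP)\cap Y$. In the terminology of [10], $(V,d)$ is a weak subgradient of the value map $z\mapsto\operatorname{Inf}F(z)$ at $(0,y)$ if no element of $\bigcup_z[\operatorname{Inf}F(z)+dN(z)-Vz]$ is strictly below $y$. Since $A(\operatorname{Inf}S)=A(S)$ for every $S$ [14], this means $q_{V,d}(y)\ge0$. As $q_{V,d}\le\pi$, it is equivalent to $q_{V,d}(y)=0$.

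Stability requires a weak subgradient at every such $y$. A problem with finite value is therefore stable exactly when $\operatorname{Inf}(VOP)\subset\mathcal D$.

**Theorem 5.1** (Strong Duality Theorem). *Let $N$ be any vectorial norm, let $Z$ carry the induced topology, and let $\operatorname{Inf}(VOP)$ be finite. The following are equivalent:*

i) $\operatorname{Inf}(VOP)=\operatorname{Sup}(D^w)$;

ii) *$(VOP)$ is normal and $\rho\ge0$ on $\operatorname{Inf}(VOP)$;*

iii) *$(VOP)$ is normal and $\operatorname{Inf}(VOP)\subset\operatorname{cl}(\mathcal D-K_N)$.*

*Proof.* Statement i) means $q=\pi$. Since $q\le\ell\le\pi$, it implies normality. Since $y+\pi(y)e\in\operatorname{fr}\pi$ for every $y$, it is equivalent to $q\ge0$ on $\operatorname{Inf}(VOP)$. Thus i) and ii) are equivalent by (5.1).

Assume i), and let $y\in\operatorname{Inf}(VOP)$. There are $(V_k,d_k)$ such that the numbers $t_k=q_{V_k,d_k}(y)$ are finite and tend to $0$. Then $y+t_ke\in\mathcal D$, so $y\in\operatorname{cl}\mathcal D$. This proves iii).

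Assume iii), and let $y\in\operatorname{Inf}(VOP)$ and $\varepsilon>0$. The neighborhood $y-\varepsilon e+\operatorname{int}C$ of $y$ meets $\mathcal D-K_N$. Hence some $y'\in\mathcal D$ satisfies
$$y'-(y-\varepsilon e)\in K_N+C=K_N.$$
We have $q(y')\ge0$, and normality gives $\ell(y-\varepsilon e)=\varepsilon$. Theorem 3.6 yields $q(y-\varepsilon e)\ge0$. Letting $\varepsilon\to0$ gives $q(y)\ge0$, which proves i). $\square$

In particular, weak subgradients are needed only on a part of the primal value.

**Corollary 5.2.** *Let $(VOP)$ be normal with finite value. Suppose that the value map is weakly subdifferentiable at $(0,y)$ for all $y$ in a set $S\subset\operatorname{Inf}(VOP)$. If $\operatorname{Inf}(VOP)\subset\operatorname{cl}(S-K_N)$, then (1.1) holds. For solid $N$, one point suffices.*

*Proof.* We have $S\subset\mathcal D$. Apply Theorem 5.1 and Proposition 3.5. $\square$

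The following criteria refer only to $\varphi$, $C$ and $N$.

**Theorem 5.3.** *Let the assumptions of Theorem 5.1 hold.*

a) *If $(VOP)$ is controlled, then (1.1) holds if and only if $(VOP)$ is normal. This applies whenever $\varphi(x,z)\ge-M(1+\|z\|)e$ for some $M\ge1$ and all $(x,z)$.*

b) *If $N$ is solid, then (1.1) holds if and only if $(VOP)$ is normal and there is $M\ge1$ such that $\sigma(\varphi(x,z))\ge-M(1+\|z\|)$ wherever $\varphi$ is finite. The latter condition is equivalent to finiteness of the dual value.*

c) *Let $Y=\mathbb R^p$ with $p\ge2$, let $C$ be polyhedral, and let $N$ be pairwise definite. The last two assumptions are automatic for $p=2$. Then (1.1) holds if and only if $(VOP)$ is normal and $\operatorname{Inf}(VOP)\subset\operatorname{cl}H$. For a normal problem,*
$$B(\operatorname{Sup}(D^w))\cap Y=B(\operatorname{Inf}(VOP))\cap\operatorname{int}H.$$

d) *In case c) with $C=\mathbb R^p_+$ and $e=(1,\dots,1)$, (1.1) holds if and only if $(VOP)$ is normal and $y_i\le h_i$ for all $y\in\operatorname{Inf}(VOP)$ and all $i$.*

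*Proof.* Normality is necessary by Theorem 5.1. Parts a) and b) follow from Corollary 3.3 and $q\le\pi$. For a normal problem in case c), Theorem 4.3 gives $q=\min\{\pi,\eta\}$. This proves the set equality. It also shows that $q=\pi$ exactly when $\eta\ge0$ on $\operatorname{fr}\pi$. Part d) follows in the same way from Corollary 4.4. $\square$

The next theorem shows that these results are sharp for each fixed vectorial norm.

**Theorem 5.4.** a) *For every $u\notin K_N$ there is a normal problem with finite value such that $\operatorname{Inf}(VOP)\subset\operatorname{cl}(\mathcal D-\{0,u\})$ and (1.1) fails. Thus no larger set can replace $K_N$ in Theorem 5.1.*

b) *Let $N$ not be solid, and let $\omega$ be as in Proposition 3.7. There is a normal problem with $\varphi(x,z)\ge-\omega(\|z\|)e$ whose primal and dual values are finite and different.*

c) *Let $C\subset\mathbb R^p$, $p\ge2$, be polyhedral, and let $N$ not be pairwise definite. There is a normal problem with finite value for which $B(\operatorname{Sup}(D^w))\cap Y$ is not the intersection of $B(\operatorname{Inf}(VOP))$ with any convex subset of $Y$.*

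*Proof.* Given $u\notin K_N$, take the map from Proposition 3.7 and denote its function $q$ by $q^\circ$. In a), any admissible $\omega$ may be used. Since $q^\circ(-u)<0\le q^\circ(0)$, the function $q^\circ$ is finite. If we replace the empty value at $0$ by a set $S$, the resulting map is normal and satisfies
$$\pi=\pi_S,\qquad q=\min\{\pi_S,q^\circ\}.$$

For a), put $g(y)=\max\{q^\circ(y),q^\circ(y+u)\}$ and $S=\{g\le0\}$. Lemma 2.3 iv) gives $\pi=g$, so $q=q^\circ$. Thus $q(-u)<0\le\pi(-u)$, and (1.1) fails. Each $y\in\operatorname{fr}\pi$ satisfies $q(y)=0$ or $q(y+u)=0$. As in the proof of Theorem 5.1, $\{q=0\}\subset\operatorname{cl}\mathcal D$. This gives the inclusion.

For b), a vector $u\notin K_N$ exists by Proposition 3.5. Take $S=\{ae\}$ with $a=1+|\sigma(u)|$. The growth bound holds, both $\pi$ and $q$ are finite, and $q(-u)<0<\pi(-u)$.

Part c) is Proposition 4.5. $\square$

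**Remark 5.5.** In [10], an infinite dimensional $Z$ may have a locally convex topology unrelated to $N$, which can change $L(Z,Y)$. The dual value can still be computed. For any linear $V$, apply Theorem 3.2 with multiplier $0$ to the map $z\mapsto F(z)-Vz$. This gives
$$\operatorname{Sup}(D^w)=\operatorname{fr}\ \sup_{V\in L(Z,Y)}\min\{\ell^{F-V},\rho_0^{F-V}\},$$
where the superscript indicates the map used. The sufficiency of normality together with control in Theorem 5.3 a), or with the growth bound in b), also remains valid, since it uses only $V=0$ and $q\le\pi$. Normality is still understood with respect to $\|\cdot\|$. We do not claim the other equivalences for such topologies.

## 6 Weak Fenchel Dual Problem

We specialize to the Fenchel perturbation and give two examples. In the first there is no gap, although no weak subgradient exists. In the second the truncation of Section 4 occurs.

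Let $f:\mathbb R^n\to\mathbb R^p$, $C=\mathbb R^p_+$, $e=(1,\dots,1)$ and $\emptyset\ne G\subset\mathbb R^n$. Let $(VO)$ be the problem of minimizing $f$ on $G$. Its weak Fenchel dual $(D^w_F)$ is obtained from
$$\varphi_F(x,z)=\begin{cases}f(x+z),&x\in G,\\+\infty,&x\notin G.\end{cases}$$
Section 6 of [10] uses the solid vectorial norm $N(z)=\|z\|e$, where $\|\cdot\|$ is a norm on $\mathbb R^n$.

**Corollary 6.1.** *Let $N(z)=\|z\|e$, and let $\operatorname{Inf}(VO)$ be finite. Then $\operatorname{Inf}(VO)=\operatorname{Sup}(D^w_F)$ if and only if both of the following hold:*

i) *there is $M\ge1$ with $\max_if_i(r)\ge-M(1+\operatorname{dist}(r,G))$ for all $r\in\mathbb R^n$;*

ii) *whenever $\operatorname{dist}(r_k,G)\to0$ and $f(r_k)\le y$ for all $k$, we have $y\in\operatorname{cl}(f(G)+\mathbb R^p_+)$.*

*Condition ii) holds if $f$ is uniformly continuous, or if $G$ is compact and each $f_i$ is lower semicontinuous.*

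*Proof.* With $r=x+z$, conditions i) and ii) are the growth bound and normality in Theorem 5.3 b). For the last assertion, choose $x_k\in G$ with $x_k-r_k\to0$. Uniform continuity gives $f(x_k)\le y+o(1)e$. In the compact case, a cluster point $x\in G$ satisfies $f(x)\le y$. $\square$

**Example 6.2.** Let $G=[0,1]\times\{0\}$ and
$$f(r_1,r_2)=\big(r_1-\sqrt{|r_2|},\ 1-r_1-\sqrt{|r_2|}\big).$$
Let $N:\mathbb R^2\to\mathbb R^2_+$ be any vectorial norm. The problem is normal because $f$ is continuous and $G$ is compact. Also, $\varphi_F$ has a lower bound of linear growth in $z$. By Theorem 5.3 a), there is no duality gap.

Let $y\in\operatorname{Inf}(VO)$. By compactness, $f(x)\le y$ for some $x\in G$. For any $(V,d)$, the perturbation $z=(0,t)$ gives
$$q_{V,d}(y)\le-\sqrt t+(d+|V|)\,t\,\|(0,1)\|<0$$
for small $t>0$. Thus the value map has no weak subgradient at $(0,y)$, and the hypothesis of [10, Theorem 5.7] fails at every point of the primal value.

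**Example 6.3.** Fix $\theta\in(0,1)$. Let $G=[0,1]$, $N(z)=(|z|,0)$ and
$$f(r)=\big(-r^2,\ \min\{|r|,\max\{\theta,2-|r|\}\}\big).$$
The function $f$ is locally Lipschitz, and the problem is normal. Its Pareto set in the objective space is $\{(-r^2,r):0\le r\le1\}$.

Since $f_2\ge0$, the sets $T_1^M$ are empty, so $h_1=+\infty$. If $M\ge4$, every point $(z,f(x+z))\in T_2^M$ has $|x+z|>2$, and hence $f_2(x+z)=\theta$. Thus $h_2\ge\theta$.

For every $M$, the set $T_2^M$ contains both points $(\pm t,(-t^2,\theta))$ when $t$ is large. Since $n_2=0$, these two points with equal positive weights violate (4.3) at every level above $\theta$. Therefore $h_2=\theta$, and Corollary 4.4 gives
$$q(y)=\min\{\pi(y),\ \theta-y_2\}.$$

Consequently, the Pareto point $(-r^2,r)$ belongs to $\operatorname{Sup}(D^w_F)$ exactly when $r\le\theta$. If $N$ is replaced by $(0,|z|)$ or $(|z|,|z|)$, the second coordinate controls every graph point, and the gap disappears.

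## 7 Concluding Remarks

For problems with finite value, and with the topology induced by the vectorial norm, Theorem 5.1 replaces the stability assumption of [10] by necessary and sufficient conditions. Theorem 5.3 removes the multipliers from these conditions for controlled problems, for solid norms, and for pairwise definite norms with values in a polyhedral cone. The last class includes all problems with two objectives.

Outside these three classes, our criteria still involve multipliers. A description without them remains open, for instance for the componentwise modulus on $\mathbb R^3$. By Proposition 4.5, no such description can be a truncation by a single convex set.
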